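# Rare Class Discovery without Compactness: A Sharp, Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for discovering a rare class that overlaps with the majority class have rested on two assumptions: the majority class is smooth, and the rare class is compact. This paper shows that compactness can be dropped. If the majority density is smooth and has no small isolated pieces, then a rare class with an arbitrary density can be found with a number of labels that depends on neither the total rare mass $p$ nor the dimension. What matters is its *purity* $\gamma$, the average posterior probability of being rare at its own examples. For an unknown log-concave majority with condition number $\kappa$, the threshold is $\gamma\asymp\kappa/\log(1/p)$. Above it, $O(1/\gamma)$ labels suffice, given enough unlabeled data. Below it, in high dimension, every method needs $\Omega(1/p)$ labels. For a class concentrated in a ball of any radius, the threshold is attained with an unlabeled pool nearly linear in the dimension and in $1/p$. The main tool is a dimension-free inequality between smooth densities, proved by optimal transport.

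## 1 Introduction

Before a class can be learned, someone must find its first example. If the class has prior $p$, random sampling spends about $1/p$ labels on this step. In fraud and intrusion detection $p$ is tiny, and the rare class may be shaped by an adversary who wants it to resemble normal activity. This raises a basic question: when can a rare class hide inside a majority class whose distribution is also unknown?

Early methods (Pelleg & Moore 2004; Fine & Mansour 2006) work best when the classes are nearly separable. He and Carbonell (2007; 2008) treated the overlapping case. Their method ALICE looks for abrupt changes in local density. Its guarantee assumes that each rare class is uniform on a small ball, that the balls are far apart, and that the priors are known. Later methods avoid the priors (He & Carbonell 2009; Vatturi & Wong 2009), but are still designed for compact clusters. An adversary has no reason to form one.

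Arbitrary rare classes can be handled when the majority distribution is known (Patra & Sen 2016), or when a clean sample of it is available (Blanchard, Lee, & Scott 2010; Liu *et al.* 2022). The work closest to our method estimates the background from the mixture itself. Efron (2004) fits a Gaussian. Arias-Castro and Jiang (2021) consistently estimate the largest symmetric, monotone or log-concave component. However, that component need not be the true majority class, because a flexible background can absorb a rare class.

In this paper we determine when such absorption is possible. Our main theorem lets the rare classes have arbitrary densities and unknown priors. It is easiest to describe for one rare class and a majority whose negative log-density has Hessian between $I$ and $\kappa I$, with $\kappa\ge4$.

- If $\gamma\ge C\kappa/\log(1/p)$, then $O(1/\gamma)$ labels suffice in every dimension $d$. Even a learner who knows both densities may need this many.
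- If $p\le\gamma\le c\min\{1,\kappa/\log(1/p)\}$ and $d\ge64\log(1/p)$, then no method beats random sampling by more than a constant factor in the worst case, however large the pool.

So at a fixed small purity, the cost of discovery first grows like $1/p$ as the class becomes rarer. It peaks at $e^{\Theta(\kappa/\gamma)}$ and then falls to $\Theta(1/\gamma)$. A sufficiently rare class can hide only by diluting itself.

Section 2 presents the method, its justification, and a variant with a small pool. Section 3 gives the hardness results, and Section 4 concludes.

## 2 Class Exploration Method

### 2.1 Notation

Examples lie in an open convex set $\Omega\subseteq\mathbb R^d$ and are drawn independently, together with hidden labels in $\{1,\dots,m\}$. Class $i$ has prior $p_i$ and probability density function (pdf) $f_i$. Class 1 is the majority class. The total rare mass is $p=1-p_1$, and the pdf of the unlabeled data is $P=\sum_i p_if_i$. Let
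$$\eta_i=\frac{p_if_i}{P},\qquad \eta=\sum_{i\ge2}\eta_i,\qquad \gamma_i=\int\eta f_i .$$
We call $\gamma_i$ the *purity* of rare class $i$. If the class lies in a set $B$, then $\gamma_i\ge p_i/P(B)$ by the Cauchy–Schwarz inequality. The assumptions of (He & Carbonell 2008) imply $\gamma_i\ge1/(1+c_{i2})$, where $c_{i2}$ is their density-ratio constant.

We use the same symbol for a density and its measure, and write $\|u\|_f^2=\int u^2f$. The set $A^r$ consists of the points at distance at most $r$ from $A$, and $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ denote positive universal constants, which may change from one use to the next.

### 2.2 Method

The method, RABBIT, is shown in Algorithm 1. It is given a family $\mathcal F$ of possible majority pdfs, which may be nonparametric, and no information about the rare classes. It estimates $P$, finds a nearly closest member of $\mathcal F$, and queries where that member leaves density unexplained. The fit is a minimum distance estimate (Donoho & Liu 1988), and the score is one minus a local false discovery rate in the sense of (Efron 2004). Our contribution is the guarantee.

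---
**Algorithm 1** Residual-Above-Background-Based Instance Testing (RABBIT)

**Require:** a pool of $2n$ unlabeled examples, a family $\mathcal F$

1. From the first half of the pool, compute a pdf $\hat P$ that estimates $P$. Let $S$ be the second half.
2. Choose $\hat f\in\mathcal F$ that minimizes $\int|\hat P-\hat f|$ to within $1/n$.
3. Let $s(x)=(1-\hat f(x)/\hat P(x))_+$, with $s(x)=0$ if $\hat P(x)=0$.
4. Repeatedly draw $x\in S$ with probability proportional to $s(x)$, and query its label.

---

The danger is that $\hat f$ absorbs a rare class. We can only ensure $\int|\hat f-f_1|=O(p)$, an error as large as all the rare classes together. But to absorb a pure class, $\hat f$ must exceed $f_1$ by a substantial factor on a set of small mass. Smoothness forces this discrepancy to persist nearby, and the surroundings of a small set carry far more mass than the set itself. The error would then be much larger than $p$.

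### 2.3 Justification

We make the following assumptions, which concern the majority class only.

**Assumptions.** The family $\mathcal F$ contains $f_1$, and every $f\in\mathcal F$ is positive and continuous on $\Omega$ and has two properties.

1. $f$ is *$L$-smooth*, i.e. $|\log f(x+z)+\log f(x-z)-2\log f(x)|\le L|z|^2$ whenever $x\pm z\in\Omega$.
2. $f$ is *$(\rho,\epsilon)$-expanding*, i.e. $f(A^\rho)\ge2f(A)$ for every Borel set $A$ with $f(A)\le\epsilon$.

Assumption 2 says that the majority class has no small isolated cluster of its own. It forces $\epsilon\le1/2$. Applying it repeatedly, each time to a subset of exactly twice the previous mass, gives
$$f(A^{k\rho})\ge2^kf(A)\qquad\text{if } f(A)\le2^{1-k}\epsilon. \tag{1}$$
Applying it to complements of large balls shows that $f$ has exponentially decaying tails.

Our main example is the family $\mathcal F_\kappa$ of pdfs $e^{-V}$ on $\mathbb R^d$ for which $V-|x|^2/2$ and $\kappa|x|^2/2-V$ are convex. These pdfs are $\kappa$-smooth. They satisfy $f(A^r)\ge\Phi(\Phi^{-1}(f(A))+r)$ (Bakry & Ledoux 1996). Since $(\log\Phi)'(-z)\ge z$ and $1-R^{-2}>\log2$ for $R\ge2$,
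$$\text{every } f\in\mathcal F_\kappa \text{ is } (1/R,\ \Phi(-R))\text{-expanding for every } R\ge2. \tag{2}$$

The majority need not be log-concave. A mixture of Gaussians $N(\theta_j,I)$ with weights at least $w$ and means within distance $D$ of each other is $\max(1,D^2)$-smooth and $(1/R,\,w\Phi(-R))$-expanding.

**Theorem 1.** Fix a rare class $i$, $\delta\in(0,1)$ and the estimate $\hat P$, and let $\beta=\int|\hat P-P|$. If

1. The class is pure enough, i.e.
$$\gamma_i\ge C\left(L\rho^2\log^2\frac{2p}{p_i}+\Big(\frac p{p_i}\Big)^2\frac p\epsilon\right).$$
2. The density estimate is accurate, i.e. $\beta\le\gamma_ip_i/64$.
3. The pool is large enough, i.e. $n\ge\frac{16}{\gamma_ip_i}\log\frac2\delta$.

then with probability at least $1-\delta$ over $S$ and its labels, each query of RABBIT returns class $i$ with probability at least $\dfrac{\gamma_ip_i}{12p}$.

Moreover, whenever $\beta\le p/4$ and $n\ge4/p$, the score approximates the posterior:
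$$\int(s-\eta)^2P\le C\big(L\rho^2+p/\epsilon\big)\,p+C\beta. \tag{3}$$

**Proof.** The proof rests on a lemma. It says that when two such densities are close, almost all of their difference lies where their ratio is close to one.

**Lemma.** Let $f,g$ be $L$-smooth and $(\rho,\epsilon)$-expanding pdfs. Put $\Delta=\int|f-g|$, $M=\max(f,g)$ and $\xi=|f-g|/M$. If $k\ge14$ is an integer and $t>0$ satisfies $t\ge\max\{k^2L\rho^2/2,\ 2^k\Delta/\epsilon\}$, then
$$\|\xi\|_M\le2\sqrt{t\Delta},\qquad \|(\xi-t)_+\|_M\le10\cdot2^{-k/4}\sqrt{t\Delta}.$$

**Proof.** We use two standard facts.

(a) (Strassen 1965.) Let $\sigma,\lambda$ be finite measures on $\mathbb R^d$ with $\sigma(B)\le\lambda(B^r)$ for all closed $B$. Then some measure on $\{(x,z):|x-z|\le r\}$ has first marginal $\sigma$ and second marginal at most $\lambda$. Unequal total masses reduce to equal ones by adding to $\sigma$ a dummy point that may be paired with any $z$.

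(b) (Brenier 1991; McCann 1997, Section 4.) Let $\sigma_0,\sigma_1$ be densities of equal mass with finite second moments. The coupling with least mean squared displacement is $z=\nabla\varphi(x)$ for a convex $\varphi$. Its almost-everywhere Hessian $H\succeq0$ satisfies $\sigma_0(x)=\sigma_1(z)\det H(x)$ for $\sigma_0$-almost every $x$. Also, for any convex $\psi$ and Borel $F\ge0$, we have $\int F(\nabla\psi)\det\nabla^2\psi\le\int F$, where the left integral is over the interior of the domain of $\psi$.

Let $u=(\xi-t)_+\mathbf 1\{f>g\}$. We will show that
$$\|u\|_f\le(2e^{1/8}+1)\,2^{-k/4}\|\xi\|_f. \tag{4}$$
We may assume $\|u\|_f>0$.

*First, we spread the mass $uf$.* On $A=\{u>0\}$ we have $f-g>tf$, so $f(A)\le\Delta/t\le2^{-k}\epsilon$. By (1), fact (a) applies with $\sigma=f|_A$, $\lambda=2^{-k}f$ and $r=k\rho$. Call the resulting measure $\pi$. The measure $u(x)\,\pi(dx,dz)$ has first marginal $uf$, and its second marginal has the form $vf$ with $0\le v\le2^{-k}$. By Cauchy–Schwarz,
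$$\|v\|_f^2=\int u(x)v(z)\,d\pi\le\|u\|_f\,2^{-k/2}\|v\|_f,\qquad\text{so}\quad\|v\|_f\le2^{-k/2}\|u\|_f. \tag{5}$$
Let $z=z(x)$ be the optimal map of fact (b) from $uf$ to $vf$. It costs no more than the coupling just constructed, so
$$\int|x-z|^2\,uf\le k^2\rho^2\int uf. \tag{6}$$
Here and below, $u$ and $f$ without arguments are evaluated at $x$.

*Next, we compare three collinear points.* Let $y=(x+z)/2\in\Omega$ and $w=\log(f/g)$. Smoothness of $f$ and $g$ gives
$$|w(x)|\le2|w(y)|+|w(z)|+\tfrac L2|x-z|^2.$$
We have $\xi=1-e^{-|w|}$, and the function $a\mapsto1-e^{-a}$ is increasing, subadditive and at most $a$ on $[0,\infty)$. With $G=\{x:L|x-z|^2\le2\}$, it follows that
$$\xi(x)\le2\xi(y)\mathbf 1_G+\xi(z)+\tfrac L2|x-z|^2. \tag{7}$$
Outside $G$ this holds simply because $\xi\le1$.

*Then we bound the terms of (7).* By (5),
$$\int\xi(z)\,uf=\int\xi vf\le2^{-k/2}\|\xi\|_f\|u\|_f. \tag{8}$$
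For the midpoint we use the Jacobian inequality behind McCann's displacement convexity. The map $x\mapsto y$ is the gradient of a convex function, and its Jacobian is $J=\det\frac{I+H}2\ge\sqrt{\det H}$. On $G$, smoothness gives $f(y)\ge e^{-1/4}\sqrt{f(x)f(z)}$. Since $u(x)f(x)=v(z)f(z)\det H$, we obtain
$$f(y)J\ge e^{-1/4}f(x)\sqrt{u(x)/v(z)}$$
for $uf$-almost every $x\in G$. Therefore
$$\begin{aligned}
\int_G\xi(y)\,uf&\le\Big(\int\xi(y)^2f(y)J\,dx\Big)^{1/2}\Big(\int_G\frac{u^2f^2}{f(y)J}\Big)^{1/2}\\
&\le\|\xi\|_f\Big(e^{1/4}\int\sqrt{u(x)v(z)}\;uf\Big)^{1/2}\\
&\le e^{1/8}\|\xi\|_f\big(\|u\|_f\|v\|_f\big)^{1/2}\le e^{1/8}2^{-k/4}\|\xi\|_f\|u\|_f .
\end{aligned}\tag{9}$$
The second line uses the last part of fact (b). The third uses Cauchy–Schwarz, the identity $\int v(z)\,uf=\|v\|_f^2$, and (5).

*Finally, we integrate (7) against $uf$.* Since $\xi=u+t$ on $A$, the left side becomes $\|u\|_f^2+t\int uf$. By (6), the last term on the right contributes at most $t\int uf$. Cancelling this term and using (8) and (9) proves (4).

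The same bound holds with $f$ and $g$ exchanged. Adding the squares gives
$$\|(\xi-t)_+\|_M\le5\cdot2^{-k/4}\|\xi\|_M\le\tfrac12\|\xi\|_M.$$
Also $\|\min(\xi,t)\|_M^2\le t\int\xi M=t\Delta$. Hence $\|\xi\|_M\le\sqrt{t\Delta}+\frac12\|\xi\|_M$, and both claims follow. ■

We return to the theorem. Assume $\beta\le p/4$ and $n\ge4/p$, both of which follow from conditions 2 and 3. Since $\int|P-f_1|\le2p$, we have $\int|\hat P-f_1|\le9p/4$ and $\int|\hat P-\hat f|\le5p/2$. Consequently
$$\int|\hat f-f_1|\le5p,\qquad\int sP\le\int(\hat P-\hat f)_++\beta\le\tfrac32p. \tag{10}$$
Apply the lemma to $f_1$ and $\hat f$ with $t=\max\{k^2L\rho^2/2,\ 5\cdot2^kp/\epsilon\}$. Note that $t\ge p$.

For $a\ge b>0$ we have $0\le\min(1,a)-\min(1,b)\le(1-b/a)\min(1,a)$. Use this for each consecutive pair in the list
$$\hat f/\hat P,\qquad \hat f/P,\qquad f_1/P,\qquad p_1f_1/P=1-\eta .$$
With $\zeta=|\hat P-P|/\max(\hat P,P)$, the result is
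$$|s-\eta|\le\zeta+\xi\min(1,M/P)+p. \tag{11}$$
This also holds where $\hat P=0$, since $\zeta=1$ there. We have $\|\zeta\|_P^2\le\beta$ and $\min(1,M/P)^2P\le M$. Taking $k=14$, the first bound of the lemma gives (3).

For the discovery claim, take $k=\lceil24+2\log_2(p/p_i)\rceil$. Condition 1 ensures $t\le\gamma_i/8$. Let $\omega=(\xi-t)_+\min(1,M/P)$. The second bound of the lemma gives
$$\|\omega\|_P^2\le500\cdot2^{-k/2}tp\le\gamma_ip_i/64.$$
By (11), $s\ge\eta-\gamma_i/4-\zeta-\omega$. Since $\|\eta_i\|_P^2\le\gamma_ip_i$,
$$\int s\,p_if_i\ge\tfrac34\gamma_ip_i-\big(\|\zeta\|_P+\|\omega\|_P\big)\sqrt{\gamma_ip_i}\ge\tfrac12\gamma_ip_i. \tag{12}$$

The scores of the examples in $S$ are independent and lie in $[0,1]$. By (12) and the Chernoff bound, the examples of class $i$ have total score at least $n\gamma_ip_i/4$, except with probability $e^{-n\gamma_ip_i/16}$. By (10), the total score of $S$ is at most $3np$, except with probability $e^{-np/2}$. Both probabilities are at most $\delta/2$ by condition 3. The ratio of the two totals is then at least $\gamma_ip_i/(12p)$. ■

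**Corollary.** For $\mathcal F=\mathcal F_\kappa$, condition 1 holds for every rare class with $p_i\ge p^{9/8}$ and
$$\gamma_i\ge\frac{C\kappa\log^2(2p/p_i)}{\log(1/p)} .$$

**Proof.** Use (2) with $R^2=\log(1/p)$, which is at least 4 because $\gamma_i\le1$. Then $L\rho^2=\kappa/\log(1/p)$ and $\epsilon\ge cp^{2/3}$. So $(p/p_i)^2p/\epsilon=O(p^{1/12})=O(1/\log(1/p))$. ■

Thus a single rare class above the threshold costs $O(1/\gamma)$ labels. If several such classes have comparable priors and purity at least $\gamma$, all are found with $O(m\log m/\gamma)$ labels. They may overlap one another.

The order $p/(\gamma_ip_i)$ cannot be improved in general, even when all the pdfs are known. If every rare pdf is $f_1$ conditioned on the same set, then $\eta_i\le\gamma_ip_i/p$ everywhere.

In low dimension the threshold can be much smaller. Suppose $d$ and $L$ are fixed, $\Omega$ is bounded, and the pdfs in $\mathcal F$ are uniformly bounded below. Then $\rho=O(\epsilon^{1/d})$, and for one rare class, purity of order $p^{2/(d+2)}$ suffices.

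The lemma and (2) also give $\int(\sqrt f-\sqrt g)^2\le C\kappa\Delta/\log(1/\Delta)$ for $f,g\in\mathcal F_\kappa$ with $\Delta\le1/2$. Related comparisons of distances, with constants that depend on the dimension, are known for log-concave measures (Meckes & Meckes 2014) and Gaussian location mixtures (Jung & Gao 2026).

### 2.4 Implementational Issues

Kernel density estimates are $L^1$-consistent for every pdf (Devroye 1983). So for every problem, condition 2 holds with probability tending to one as the pool grows. A uniform bound on the pool size requires some restriction on shape: a class spread over a random union of tiny cells is not noticeable until cells receive more than one example.

For ball-shaped classes, density estimation can be avoided. We allow the ball any radius and the class any pdf inside it. Algorithm 2 counts examples in balls, as ALICE does, but it takes a second difference of their logarithms. In this subsection $S$ is the whole pool and $n=|S|$. Let $N(B)=|S\cap B|$ and $D=d\log n+\log(1/\delta)$, and let $C_0$ be a large universal constant.

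---
**Algorithm 2** Three-Ball RABBIT

**Require:** $S$, $\gamma\in(0,1]$, $\delta$

1. Find any three concentric balls $B_0,B_1,B_2$, with radii $r,\ r+h,\ r+2h$, such that
$$N(B_0)\ge C_0D/\gamma^2\qquad\text{and}\qquad\log\frac{N(B_0)N(B_2)}{N(B_1)^2}\ge\frac\gamma5 .$$
2. Repeatedly choose $B_0$ or $B_2$ by a fair coin, and query a uniformly random example in it.

---

**Theorem 2.** Let $f_1\in\mathcal F_\kappa$. If

1. Some ball $B$ contains at least half of the rare mass and has $P(B)\le p/\gamma$.
2. $\gamma\ge C\big(\kappa/\log(1/p)+1/d\big)$.
3. $n\ge C_0D/(\gamma p)$.

then with probability at least $1-\delta$, Step 1 succeeds and each query returns a rare example with probability at least $\gamma/25$.

**Proof.** Let $\mu=p_1f_1$. Balls have VC dimension $d+1$. The relative deviation bound (Boucheron, Bousquet, & Lugosi 2005, Theorem 5.1) shows that with probability at least $1-\delta$, every ball $E$ satisfies
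$$|N(E)-nP(E)|\le C\sqrt{D\max\{N(E),nP(E)\}},$$
and the number of majority examples in $E$ differs from $n\mu(E)$ by at most the same amount. When the maximum is at least $C_0D/\gamma^2$, both errors are at most $\gamma/1000$ times the maximum. In particular, $|\log(N(E)/nP(E))|\le\gamma/500$.

*Every accepted triple is useful.* An accepted triple has $P(B_0)P(B_2)\ge e^{0.192\gamma}P(B_1)^2$. Since $\mu$ is log-concave and $B_1=\frac12(B_0+B_2)$, we have $\mu(B_0)\mu(B_2)\le\mu(B_1)^2\le P(B_1)^2$ (Prékopa 1971). So $P(B_j)\ge e^{0.096\gamma}\mu(B_j)$ for $j=0$ or $j=2$. The rare classes then make up at least a fraction $0.09\gamma$ of the mass of $B_j$, and at least a fraction $0.08\gamma$ of its examples.

*Some triple is accepted.* Let $b$ be the center of $B$, and let $G(r)$ be the logarithm of the $\mu$-mass of the ball of radius $r$ about $b$. Choose $r$ and $h$ so that $\mu(B_0)=p/\gamma$ and $\mu(B_1)=16p/\gamma$. Then $B_0\supseteq B$. Use (1) and (2) with $R^2=\log(1/p)$. Condition 2 ensures $f_1(B_0)\le\Phi(-R)/8$, so these radii exist and $h\le4/R$.

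We have
$$G(r)=d\log r+\log\int_{|y|\le1}\mu(b+ry)\,dy .$$
Each integrand, multiplied by $e^{\kappa r^2/2}$, is log-convex in $r$, and integration preserves log-convexity. Therefore
$$G(r)+G(r+2h)-2G(r+h)\ge-(\kappa+d/r^2)h^2. \tag{13}$$

The same formula gives $rG'(r)=d+\mathbb E\langle\nabla\log f_1(b+Y),Y\rangle$, where $Y$ has pdf proportional to $f_1(b+\cdot)$ on $\{|y|\le r\}$. Put $a=\nabla\log f_1(b)$. The inner product is at least $\langle a,Y\rangle-\kappa r^2$. If $\langle a,y\rangle\ge\kappa r^2$, then $f_1(b+y)\ge f_1(b-y)$. Pairing $y$ with $-y$ therefore shows $\mathbb E\langle a,Y\rangle\ge-\kappa r^2$. So $G'(r)\ge d/r-2\kappa r$ at every radius.

If $r^2\le d/(16\kappa)$, then $G'\ge d/(4r)$ on $[r,2r]$. Since $d\ge12$ by condition 2, this gives $h\le12r/d$. Otherwise $d/r^2\le16\kappa$. In both cases
$$(\kappa+d/r^2)h^2\le272\kappa/R^2+144/d\le\gamma/20.$$

Finally, $P(B_0)\ge(1+\gamma/2)\mu(B_0)$ and $P(B_1)\le(1+\gamma/16)\mu(B_1)$. With (13),
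$$\log\frac{P(B_0)P(B_2)}{P(B_1)^2}\ge0.4\gamma-\frac\gamma8-\frac\gamma{20}=0.225\gamma .$$
Condition 3 gives $nP(B_0)\ge(1+\gamma/2)C_0D/\gamma^2$. By the deviation bound, the counts pass both tests of Step 1. ■

## 3 Hardness Results

In this section the rare class is cut out of a smooth pdf, so that the unlabeled data carry no information about it.

### 3.1 Log-concave majority classes

The next theorem matches both the Corollary and Theorem 2. In its range of dimensions, the term $1/d$ in Theorem 2 is dominated by $\kappa/\log(1/p)$.

**Theorem 3.** If

1. $\kappa\ge4$ and $d\ge64\log(1/p)$.
2. $p\le\gamma\le c\min\{1,\kappa/\log(1/p)\}$.

then for every method, every pool size and every $T$, there is a two-class problem with the following properties. The majority pdf is in $\mathcal F_\kappa$. The rare class has prior $p$ and lies in a ball $B$ with $P(B)\le p/\gamma$, so its purity is at least $\gamma$. The first $T$ queries find a rare example with probability at most $CpT$.

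**Proof.** We construct problems in which $-\log f_1$ has Hessian between $\frac12I$ and $\frac\kappa2I$. Dividing the examples by $\sqrt2$ then puts $f_1$ in $\mathcal F_\kappa$.

Let $b=C_1\gamma$, where $C_1$ is a large constant, and let $R\in[2,\,2\sqrt{\log(1/p)}]$ be chosen later. Then $d\ge16R^2$. If $c$ is small enough, $b\le1$ and $bR^2\le\kappa/4$. Define $\psi(a)=0$ for $a\le0$, $\psi(a)=a^2/2$ on $[0,1]$, and $\psi(a)=a-1/2$ for $a\ge1$. For a unit vector $v$, let
$$\ell_v(x)=R\langle v,x\rangle-\frac{R^2}2\Big(1+\frac{|x|^2}d\Big),\qquad\eta_v=1-e^{-b\psi(\ell_v)} .$$
In problem $v$, the examples follow $P=N(0,I)$, and an example at $x$ is rare with probability $\eta_v(x)$. The rare class lies in the ball $B_v=\{\ell_v\ge0\}$. Its prior $p(R)$ does not depend on $v$.

On $B_v$ we have
$$|\nabla\ell_v|^2=R^2-\frac{2R^2}d\Big(\ell_v+\frac{R^2}2\Big)\le R^2,\qquad\nabla^2\ell_v=-\frac{R^2}dI.$$
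So $b\psi(\ell_v)$ has a Lipschitz gradient, and its Hessian lies between $-\frac1{16}I$ and $\frac\kappa4I$ almost everywhere. Since $f_1\propto Pe^{-b\psi(\ell_v)}$, the required Hessian bounds hold.

Write $\lambda=|x|/\sqrt d$ and $Z=\sqrt d\,\langle v,x\rangle/|x|$. Then
$$\ell_v=R\lambda(Z-R)-\frac{R^2}2(\lambda-1)^2\le\frac{Z_+^2-R^2}2, \tag{14}$$
where the inequality follows by maximizing over $\lambda\ge0$. If $v$ is uniform and $x\neq0$ is fixed, or if $v$ is fixed and $x\sim P$, then $Z$ has pdf $g(z)\propto(1-z^2/d)^{(d-3)/2}$ on $|z|<\sqrt d$. In the second case $Z$ is independent of $\lambda$.

For $z>0$, the quantity $-g'/g=(d-3)z/(d-z^2)$ is at least $z/2$, and it is at most $2z$ when $z^2\le d/2$. It follows that $1/4\le g(0)\le1$. Let $q=g(R)/R$. Integrating the bound $g(z)\le qz\,e^{-(z^2-R^2)/4}$ over $z\ge R$ gives $\Pr[Z\ge R]\le2q$ and $\mathbb E(Z_+^2-R^2)_+\le8q$. Since $\eta_v\le b(\ell_v)_+$, inequality (14) yields
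$$P(B_v)\le2q,\qquad\mathbb E_v\,\eta_v(x)\le4bq\quad\text{for every }x. \tag{15}$$

In the other direction, $Z\in[R+3/R,\,R+4/R]$ with probability at least $e^{-12}q$. Also $\mathbb E(\lambda-1)^2\le\mathbb E(\lambda^2-1)^2=2/d$, so $(\lambda-1)^2\le4/d$ with probability at least $1/2$. When both events occur, $\lambda\ge3/4$, so (14) gives $\ell_v\ge2$ and hence $\eta_v\ge b/2$. Thus
$$p(R)\ge c_1bq,\qquad c_1=e^{-12}/4. \tag{16}$$

At $R=2$ we have $q\ge e^{-4}/8$, so $p(2)\ge\gamma\ge p$ if $C_1$ is large. At $R=2\sqrt{\log(1/p)}$ we have $p(R)\le2q\le e^{-R^2/4}=p$. By continuity we can choose $R$ with $p(R)=p$. For $C_1\ge2/c_1$, inequalities (15) and (16) now give
$$P(B_v)\le p/\gamma,\qquad\mathbb E_v\,\eta_v(x)\le4p/c_1\quad\text{for every }x.$$

Draw $v$ uniformly. Let $x_1,\dots,x_T$ be the examples that the method would query if every answer were "majority". They depend only on the unlabeled pool and the method's own randomness, so they are independent of $v$. The method succeeds only if one of them is rare. This has probability at most $\sum_j\mathbb E\,\eta_v(x_j)\le4pT/c_1$, so the same bound holds for some fixed $v$. ■

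For one rare class, either the Corollary applies or $1/p\le e^{C\kappa/\gamma}$. So, given enough unlabeled data, alternating RABBIT with random sampling needs $e^{O(\kappa/\gamma)}$ labels for every prior and every dimension. Theorem 3 with $p=e^{-c\kappa/\gamma}$ shows that this is optimal, up to the constant in the exponent, for all small $\gamma$.

### 3.2 General majority classes

The purity level $L\rho^2$ in Theorem 1 is the right one near every smooth pdf. Wherever expansion fails at radius $r$, a class with purity of order $Lr^2$ can be hidden.

**Theorem 4.** Let $f$ be $L$-smooth, with $0<Lr^2\le1$. If the sets $A_1,\dots,A_N$ satisfy

1. $f(A_j^r)<2f(A_j)$ for each $j$.
2. The sets $A_j^r$ are disjoint.

then there are $N$ two-class problems, all with $P=f$, with the following properties. In problem $j$ the majority pdf is $2L$-smooth, the rare prior is at most $Lr^2f(A_j)/4$, and the purity is at least $Lr^2/18$. If $f$ is $(\rho,\epsilon)$-expanding, the majority pdf is $(2\rho,\epsilon/4)$-expanding. Every method with $T$ queries succeeds with probability at most $TLr^2/(8N)$ on one of these problems.

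**Proof.** Fix $A=A_j$. We first build a cutoff function whose smoothness does not depend on $d$. This is a case of Ilmanen's lemma (Bernard 2010), and we use the convex envelope argument of (Azagra, Le Gruyer, & Mudarra 2018).

Let $Q(x)=4|x|^2/r^2$, and define on $\mathbb R^d$
$$\psi_-(x)=\Big(1-\inf_{a\in A}Q(x-a)\Big)_+,\qquad\psi_+(x)=\min\Big\{1,\inf_{a\notin A^r}Q(x-a)\Big\}.$$
Then $\psi_-\le\psi_+$, and $\psi_-+Q$ is convex. Let $\psi+Q$ be the convex envelope of $\psi_++Q$. It follows that $\psi_-\le\psi\le\psi_+$. So $0\le\psi\le1$, with $\psi=1$ on $A$ and $\psi=0$ outside $A^r$.

The function $\psi_++Q$ is an infimum of quadratics whose second differences with step $z$ are at most $16|z|^2/r^2$, so it obeys the same bound. Its convex envelope inherits this bound, as one sees by translating every point of a convex combination by $\pm z$. Hence the second differences of $\psi$ are at most $8|z|^2/r^2$ in absolute value.

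Let $b=Lr^2/8$, and make an example at $x$ rare with probability $\eta=1-e^{-b\psi(x)}$. Then $f_1\propto fe^{-b\psi}$ is $2L$-smooth. The ratio $f_1/f$ varies by a factor of at most $e^{1/8}$, so the expansion claim follows from (1) with $k=2$. The rare prior satisfies $p\le2(1-e^{-b})f(A)\le Lr^2f(A)/4$, and the purity is
$$\frac1p\int\eta^2f\ge\frac{(1-e^{-b})^2f(A)}{p}\ge\frac{1-e^{-b}}2\ge\frac{Lr^2}{18}.$$
For uniformly random $j$, the average posterior at any point is at most $b/N$. The last paragraph of the proof of Theorem 3 now gives the bound on the success probability. ■

## 4 Conclusion

We have shown that discovering an overlapping rare class does not require it to be compact. A smooth, expanding majority class can conceal rare mass up to purity of order $L\rho^2$. Above that level, and above the term $p/\epsilon$, the unlabeled data approximately determine the posterior of the rare classes, whatever their shapes and in any dimension. For well-conditioned log-concave majorities the level is $\kappa/\log(1/p)$, and in high dimension it separates problems that cost $\Theta(1/\gamma)$ labels from problems that cost $\Theta(1/p)$.

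Our results concern labels and unlabeled examples. We do not claim polynomial running time for the fit in Algorithm 1 or for the search over centers in Algorithm 2. The universal constants are large, so the log-concave threshold describes very rare classes. Whether an efficient algorithm can reach this threshold in high dimension remains open.

## References

Arias-Castro, E., and Jiang, H. 2021. Extending the Patra–Sen approach to estimating the background component in a two-component mixture model. arXiv:2106.13925.

Azagra, D.; Le Gruyer, E.; and Mudarra, C. 2018. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Functional Analysis* 274.

Bakry, D., and Ledoux, M. 1996. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* 123.

Bernard, P. 2010. Lasry–Lions regularization and a lemma of Ilmanen. *Rend. Sem. Mat. Univ. Padova* 124.

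Blanchard, G.; Lee, G.; and Scott, C. 2010. Semi-supervised novelty detection. *J. Machine Learning Research* 11.

Boucheron, S.; Bousquet, O.; and Lugosi, G. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Brenier, Y. 1991. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure and Applied Mathematics* 44.

Devroye, L. 1983. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics* 11.

Donoho, D., and Liu, R. 1988. The "automatic" robustness of minimum distance functionals. *Annals of Statistics* 16.

Efron, B. 2004. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. American Statistical Association* 99.

Fine, S., and Mansour, Y. 2006. Active sampling for multiple output identification. In *Conf. on Learning Theory*.

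He, J., and Carbonell, J. 2007. Nearest-neighbor-based active learning for rare category detection. In *Advances in Neural Information Processing Systems*.

He, J., and Carbonell, J. 2008. Rare class discovery based on active learning. In *Int. Symp. on Artificial Intelligence and Mathematics*.

He, J., and Carbonell, J. 2009. Prior-free rare category detection. In *SIAM Int. Conf. on Data Mining*.

Jung, J., and Gao, C. 2026. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

Liu, S.; Garrepalli, R.; Hendrycks, D.; Fern, A.; Mondal, D.; and Dietterich, T. 2022. PAC guarantees and effective algorithms for detecting novel categories. *J. Machine Learning Research* 23.

McCann, R. 1997. A convexity principle for interacting gases. *Advances in Mathematics* 128.

Meckes, E., and Meckes, M. 2014. On the equivalence of modes of convergence for log-concave measures. In *Geometric Aspects of Functional Analysis*.

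Patra, R., and Sen, B. 2016. Estimation of a two-component mixture model with applications to multiple testing. *J. Royal Statistical Society B* 78.

Pelleg, D., and Moore, A. 2004. Active learning for anomaly and rare-category detection. In *Advances in Neural Information Processing Systems*.

Prékopa, A. 1971. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum* 32.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Vatturi, P., and Wong, W.-K. 2009. Category detection using hierarchical mean shift. In *ACM SIGKDD Int. Conf. on Knowledge Discovery and Data Mining*.
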